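# When predictors hurt network linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network linear discriminant analysis (NLDA) adds a linear discriminant score to a log-likelihood ratio computed from the links of a node. With known parameters, it can only improve on the rule that uses the links alone. Whether this survives estimation is studied here, for $p$ Gaussian predictors and $n$ labelled nodes. The limiting ratio of the two misclassification rates is derived for sparse networks with growing degrees. Once $p/n$ reaches $1-1/\sqrt2\approx0.293$, the predictors increase the error. This holds for every fixed Mahalanobis distance, for all class proportions, and for all link probabilities outside a small explicit family. The constant is best possible. The error exponent for predictors of growing strength is also found, and the quadratic version of the method is shown to break down when $p$ is of order $\sqrt n$. Finally, a closed-form correction is given, which improves on the pure network rule and is asymptotically optimal among affine invariant rules.

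**Keywords:** Calibration; High dimensional data; Linear discriminant analysis; Misclassification rate; Network data

## 1. Introduction

Linear discriminant analysis (LDA) is well understood when the number $p$ of predictors is comparable to the sample size $n$. Its limiting error goes back to Deev and Raudys (see Raudys and Young, 2004), and the theory now covers regularized versions (Dobriban and Wager, 2018; Wang and Jiang, 2018). For balanced classes and any limit of $p/n$ below one, the fitted rule beats guessing, and its error is small when the classes are well separated. It is also known that fitted log-odds are too extreme (Aitchison et al., 1977; Moran and Murphy, 1979; see Sur and Candès, 2019, for logistic regression). This does no harm to a rule that uses only their sign.

For network data, Cai et al. (2018) introduced network linear discriminant analysis (NLDA), in which the LDA log-odds are added to the log-odds supplied by a directed blockmodel. They also introduced a pure network rule (PNLDA) and a quadratic version (NQDA). Their theory treats the parameters as known, so NLDA is the Bayes rule and cannot lose to PNLDA. Sharper results on optimal rules have appeared since. Zhou and Li (2018) determined the error of the network likelihood ratio test up to constant factors. Abbe et al. (2022) and Braun et al. (2022) obtained optimal error exponents for blockmodels with spherical Gaussian predictors. On the empirical side, Wang and Vemuri (2026) report that extra features can hurt graph neural networks, and explain this informally by estimation error.

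In practice NLDA is fitted by maximum likelihood, and the scale of the fitted score decides how often it overrules the links. This raises a question: *when is the fitted NLDA worse than discarding the predictors?* The results above do not answer it. A predictor of bounded strength changes the error by a constant factor, which neither exponents nor bounds up to constants can detect. One might expect harm only from predictors that are too weak to pay for their estimation.

We show that this expectation is wrong. When $p/n$ is at least $1-1/\sqrt2$, no fixed strength is enough. Above this value the harm grows exponentially with the squared Mahalanobis distance, and it persists until that quantity is of the order of the degree. We determine the whole range of harm on this scale, the exact safe region for symmetric networks, and the corresponding boundary for NQDA. We then repair the method. The tools are classical: Wishart representations of the LDA score (Bowker, 1961), exponential tilting (Bahadur and Ranga Rao, 1960) and local limit theory (Stone, 1965). The limiting mean and variance of the score are classical as well. To our knowledge, the comparison with the network rule and the resulting thresholds are new.

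Section 2 describes the model and compares the fitted rules. Section 3 presents the corrected rule. Section 4 evaluates the formulas on examples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Fitted network linear discriminant analysis

### 2.1. Model and notations

We use the model of Cai et al. (2018), with $n$ training nodes and one new node. Labels are independent and equal $k\in\{0,1\}$ with fixed probability $\pi_k>0$. Given the labels, all predictors and links are independent. A node of class $k$ has predictor $N(\mu_k,\Sigma)$ in $\mathbb R^p$, and it follows a given node of class $l$ with probability

$$\omega_{kl}=c_{kl}\,d/n,\qquad d=d_n\ge1,\quad d/n\to0. \tag{1}$$

The constants $c_{kl}$ are positive and not all equal. The sparse networks of Cai et al. correspond to $d=n^{1-\gamma}$ with $0<\gamma\le1$. Write $\delta=\mu_1-\mu_0$ and $\Delta^2=\delta^\top\Sigma^{-1}\delta>0$. The positive definite matrix $\Sigma$ is otherwise arbitrary.

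The new node has label $Y$ and predictor $X$. Its links to and from the training nodes are observed. Let $N=\sum_{j=1}^nZ_j$ be their log-likelihood ratio for $Y=1$ against $Y=0$, given the training labels, where $Z_j$ is the contribution of node $j$.

Hats denote maximum likelihood estimates from the training sample. These are class frequencies, link frequencies, class means, and the pooled covariance with divisor $n$. Let $\hat N$ be $N$ evaluated at $\hat\omega$, and put

$$S=\hat\delta^\top\hat\Sigma^{-1}\{X-(\hat\mu_1+\hat\mu_0)/2\}.$$

For a score $T$, define the misclassification rate

$$R[T]=P\Big(I\{\log(\hat\pi_1/\hat\pi_0)+\hat N+T\ge0\}\ne Y\Big). \tag{2}$$

The probability includes the training sample, and the decision is arbitrary if an estimate is degenerate. Thus $R[S]$ is the rate of the fitted NLDA, and $R[0]$ is that of the fitted PNLDA.

**Remark 1.** We keep the prior term in PNLDA, so that it is exactly NLDA without predictors. Cai et al. omit this term. The choice affects neither the limits for balanced classes nor the exponents.

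The links enter through four counts: out-links to classes 1 and 0, and in-links from classes 1 and 0. Given $Y=k$, their means are $d$ times

$$(\lambda_{k1},\lambda_{k2},\lambda_{k3},\lambda_{k4})=(\pi_1c_{k1},\ \pi_0c_{k0},\ \pi_1c_{1k},\ \pi_0c_{0k}).$$

The Chernoff function

$$H(\tau)=\sum_{j=1}^4\big\{\tau\lambda_{1j}+(1-\tau)\lambda_{0j}-\lambda_{1j}^{\tau}\lambda_{0j}^{1-\tau}\big\}$$

is strictly concave and vanishes at 0 and 1. Let $t\in(0,1)$ be its maximizer. Put $\ell_j=\log(\lambda_{1j}/\lambda_{0j})$. Let $h$ be the largest number such that every $\ell_j$ lies in $h\mathbb Z$, with $h=0$ if there is no such number.

### 2.2. Comparison of NLDA and PNLDA

Suppose that $p/n\to\kappa\in(0,1)$, and put $q=\kappa/(\pi_0\pi_1)$. Given $Y=k$, the score $S$ is approximately $N(m_k,v)$, where

$$m_k=\frac{(k-\frac12)\Delta^2+(\pi_1-\frac12)q}{1-\kappa},\qquad v=\frac{\Delta^2+q}{(1-\kappa)^3}. \tag{3}$$

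Define

$$\Lambda=(1-t)A_0+tA_1,\qquad A_0=e^{tm_0+t^2v/2},\qquad A_1=e^{-(1-t)m_1+(1-t)^2v/2}. \tag{4}$$

Also let $\varepsilon=\sum_{r\ge1}h(\pi r)^{-1}e^{-2\pi^2r^2v/h^2}$, with $\varepsilon=0$ if $h=0$.

**Theorem 1.** *Assume that $d\to\infty$, $p/n\to\kappa\in(0,1)$, $\Delta$ is fixed and $h\le4$.*

(a) *If $h=0$, then $R[S]/R[0]\to\Lambda$. In general, all limit points of the ratio lie between*

$$\Lambda\,\frac{1-\varepsilon}{1+h^2/48}\quad\text{and}\quad\Lambda\,\frac{1+\varepsilon}{1-h^2/48}.$$

(b) *If $\kappa\ge1-1/\sqrt2$, then*

$$\liminf_{n\to\infty}\frac{R[S]}{R[0]}\ge\exp\left[t(1-t)\left\{\frac14+\frac{1-2(1-\kappa)^2}{2(1-\kappa)^3}\,\Delta^2\right\}\right]>1.$$

See Appendix A.3 for the proof. Two remarks explain the statement.

**Remark 2.** Almost every choice of the $c_{kl}$ has $h=0$. The condition $h\le4$ fails only if the four ratios $\lambda_{1j}/\lambda_{0j}$ are integer powers of a single number larger than $e^4\approx54.6$. The homophily, heterophily and core–periphery examples of Cai et al. have $h=\log2.5$, $\log3$ and $0$.

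**Remark 3.** An accurate network makes the predictors answer for the size of their score as well as its sign. For $t=1/2$, the quantity $\Lambda$ is the exponential loss familiar from boosting (Friedman et al., 2000). A Gaussian log-likelihood ratio has $v=m_1-m_0$, and Jensen's inequality gives

$$\log\Lambda\ge t(1-t)\{v/2-(m_1-m_0)\}. \tag{5}$$

So $\Lambda>1$ whenever a score is inflated by more than a factor of two. By (3), the inflation $v/(m_1-m_0)$ exceeds $(1-\kappa)^{-2}$ however large $\Delta$ is.

We next let the predictors grow stronger with $n$. No condition on $h$ is needed. Put

$$\alpha=(1-\kappa)^2,\qquad \kappa_*=1-\sqrt{\max(t,1-t)}\le1-1/\sqrt2,$$

and write $H_0(\tau)=H(\tau)$ and $H_1(\tau)=H(1-\tau)$.

**Theorem 2.** *Assume that $d\to\infty$ and $p/n\to\kappa\in(0,1)$.*

(a) *If $\Delta\to\infty$ and $\Delta^2=o(d)$, then*

$$\frac1{\Delta^2}\log\frac{R[S]}{R[0]}\to\max_{\tau\in\{t,1-t\}}\frac{\tau(\tau/\alpha-1)}{2(1-\kappa)}.$$

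*The limit has the sign of $\kappa-\kappa_*$.*

(b) *If $\Delta^2/d\to\beta\in(0,\infty)$, then $-d^{-1}\log R[0]\to H(t)$ and*

$$-\frac1d\log R[S]\to J(\beta)=\min_{k=0,1}\ \max_{\tau\in\mathbb R}\left\{H_k(\tau)+\frac{\beta\tau(1-\tau/\alpha)}{2(1-\kappa)}\right\}.$$

(c) *If $\kappa\le\kappa_*$, then $J(\beta)>H(t)$ for all $\beta>0$. If $\kappa>\kappa_*$, then $J(\beta)<H(t)$ precisely on a nonempty bounded interval $(0,\beta_0)$, and*

$$\min_{\beta>0}J(\beta)=\min\big\{H(\min(t,\alpha)),\ H(\max(t,1-\alpha))\big\}.$$

The proof is in Appendix A.4. Above $\kappa_*$, strong predictors can therefore make the error exponentially larger in the degree. As $\kappa\to1$, the most damaging ones remove almost the whole exponent.

### 2.3. Symmetric networks and NQDA

For symmetric networks there is an exact safe region. It covers every $h$ and every degree in (1), including the bounded degree case $\gamma=1$.

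**Theorem 3.** *Assume that $\pi_0=\pi_1$, $c_{11}=c_{00}$, $p/n\to\kappa\in(0,1)$ and $\Delta$ is fixed.*

(a) *We have $\limsup R[S]/R[0]\le\Lambda\le1$ whenever*

$$\Delta^2+4\kappa\le2(1-\kappa)^2\Delta^2. \tag{6}$$

(b) *Suppose that (6) fails, $c_{10}=c_{01}$, and $c_{11}/c_{10}$ is close enough to 1. Then $\liminf R[S]/R[0]>1$ if $d\to\infty$ or if $d$ is a sufficiently large constant.*

The proof is in Appendix A.5. For any $\kappa<1-1/\sqrt2$ and large $\Delta$, inequality (6) is strict and $\Lambda<1$. Hence the constant in Theorem 1(b) cannot be lowered.

Cai et al. left the theory of NQDA open. Its score is $S_Q=T_1-T_0$, where

$$T_k=-\tfrac12\log\det\hat\Sigma_k-\tfrac12(X-\hat\mu_k)^\top\hat\Sigma_k^{-1}(X-\hat\mu_k)$$

and $\hat\Sigma_k$ is the maximum likelihood covariance within class $k$. The true covariances remain equal.

**Theorem 4.** *Assume that $p^2/n\to\zeta\in(0,\infty)$ and $\Delta$ is fixed. Define $m_k$, $v$, $\Lambda$ and $\varepsilon$ as above, but with $\kappa=0$ and $q=\zeta/(2\pi_0\pi_1)$.*

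(a) *If $d\to\infty$ and $h\le4$, the conclusion of Theorem 1(a) holds for $R[S_Q]/R[0]$. Moreover, $\Lambda>1$ if $\zeta>2\pi_0\pi_1\Delta^2$.*

(b) *If $\pi_0=\pi_1$, $c_{11}=c_{00}$ and $\zeta\le\Delta^2/2$, then $\limsup R[S_Q]/R[0]\le\Lambda\le1$.*

The proof is in Appendix A.6.

## 3. Calibrated NLDA

Remark 3 suggests rescaling $S$ until it is a log-likelihood ratio. Put $\hat\kappa=p/n$, $\hat q=\hat\kappa/(\hat\pi_0\hat\pi_1)$ and $\hat D^2=\hat\delta^\top\hat\Sigma^{-1}\hat\delta$. Define

$$\tilde S=(1-\hat\kappa)^2\left\{1-\frac{\hat q}{(1-\hat\kappa)\hat D^2}\right\}_+\left\{S-\frac{(\hat\pi_1-\frac12)\hat q}{1-\hat\kappa}\right\}. \tag{7}$$

The shift is the known correction for unequal class sizes (Moran and Murphy, 1979; Wang and Jiang, 2018). The rescaling needs no tuning. Write

$$\Delta_*^2=\frac{(1-\kappa)\Delta^4}{\Delta^2+q},\qquad q=\frac{\kappa}{\pi_0\pi_1}.$$

Call a rule *affine invariant* if its decision is unchanged when one invertible affine map is applied to all predictors, including $X$. All rules considered above have this property.

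**Theorem 5.** *Assume that $p/n\to\kappa\in(0,1)$.*

(a) *For fixed $\Delta$ and every network in (1), $\limsup R[\tilde S]/R[0]<1$. If $d\to\infty$ and $h=0$, the ratio tends to $\exp\{-t(1-t)\Delta_*^2/2\}$.*

(b) *For fixed $\Delta$, every affine invariant rule has misclassification rate at least $\{1-o(1)\}R[\tilde S]$. This holds even if the rule is given $\pi_0$, $\pi_1$, $\omega$ and $\Delta$.*

(c) *If $d\to\infty$ and $\Delta^2/d\to\beta\in(0,\infty)$, then*

$$-d^{-1}\log R[\tilde S]\to\max_\tau\{H(\tau)+(1-\kappa)\beta\tau(1-\tau)/2\}>H(t).$$

See Appendix A.7 for the proof. Part (b) gives optimality with leading constant one, although the rates themselves may be exponentially small.

## 4. Numerical studies

The numbers in this section are evaluations of limiting formulas, not simulations. The balanced homophily example of Cai et al. has $\Delta^2=13$ and $c_{11}/c_{10}=2.5$. We keep these values and let $p/n\to\kappa$. Table 1 gives the results. The corrections due to $h>0$ are below 2%.

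**Table 1.** Limiting error of LDA, and ratios of misclassification rates as $d\to\infty$.

| $\kappa$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Error of LDA alone (%) | 4.6 | 5.9 | 7.4 | 9.4 | 11.8 |
| NLDA / PNLDA | 0.27 | 0.50 | 1.70 | 20.7 | $4.9\times10^3$ |
| Calibrated NLDA / PNLDA | 0.24 | 0.29 | 0.35 | 0.42 | 0.49 |

Condition (6) holds up to $\kappa\approx0.265$. At $\kappa=0.5$ the predictors alone are 88% accurate, yet in the limit they multiply the network's error by several thousand. After calibration they halve it.

Such large ratios need large degrees. At $\kappa=0.5$, in the design with $\gamma=1$ and expected total degree 14, the limiting rates of NLDA and PNLDA are about 5.3% and 5.2%. With expected degree 56 they are about 0.33% and 0.05%.

For the Sina Weibo estimates of $\pi$ and $\omega$ reported by Cai et al., we find $t\approx0.60$ and $\kappa_*\approx0.22$.

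## 5. Concluding remarks

A fitted score can classify well alone and still damage an accurate network rule. For NLDA the critical ratio $p/n$ is at most $1-1/\sqrt2$, and asymmetry of the network can only lower it. For NQDA with predictors of fixed strength, the critical dimension is of order $\sqrt n$. The correction (7) removes the harm for NLDA and is asymptotically optimal among affine invariant rules.

Several cases are not covered. In dense networks, the estimation error of $\omega$ no longer vanishes from the score. For fixed $\Delta$ and $h>4$, the network score can live on a coarse lattice, where predictors mainly break ties, and we do not claim the conclusion of Theorem 1(b). Non-Gaussian predictors and regularized rules with $p>n$ also remain to be studied.

## Appendix

Unless stated otherwise, we condition on the training labels. We write $P_k$ and $E_k$ for probability and expectation given these labels and $Y=k$. Under $P_k$, the training links, the links of the new node and the predictors form three independent blocks. The letters $c$ and $C$ denote positive constants, and $a_n\sim b_n$ means $a_n/b_n\to1$.

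A sequence of label vectors is *typical* if $\hat\pi_1\to\pi_1$. A sequence of events is *negligible* if, for every $K$, its probability is eventually below $e^{-Kd}$.

It suffices to compare conditional rates along every typical sequence. Such a comparison holds uniformly on $\{|\hat\pi_1-\pi_1|\le(d/n)^{1/4}\}$, because the worst label vectors in this set form a typical sequence. The complement is negligible by Hoeffding's inequality, while all conditional rates below are at least $e^{-Cd}$ on the set.

### A.1. Distribution of the fitted score

By affine invariance we take $\Sigma=I$. We use the following facts about a Wishart matrix $W$ with law $W_p(m,I)$ (Muirhead, 1982, Section 3.2).

- Its law is invariant under rotations.
- If the leading block has size $r$, the Schur complement $W_{11\cdot2}$ is the inverse of the leading block of $W^{-1}$. It has law $W_r(m-p+r,I)$ and is independent of $(W_{21},W_{22})$.
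- For $r=1$, the law of $W_{21}$ given $W_{22}$ is $N(0,W_{22})$.
- The squared diagonal entries of its Cholesky factor are independent, with laws $\chi^2_m,\dots,\chi^2_{m-p+1}$.

**Lemma 1.** *Let $p/n\to\kappa\in(0,1)$. Given the training sample and $Y=k$, the score $S$ is normal, say $N(M_k,V)$. Along a typical sequence, uniformly outside a negligible event,*

$$|M_k-m_k|+|V-v|+\Big|\hat D^2-\frac{\Delta^2+q}{1-\kappa}\Big|=o(1+\Delta^2).$$

**Proof.** Write the overall training mean as $\bar X=\hat\pi_1\mu_1+\hat\pi_0\mu_0+\bar g$. The variables $\hat\delta$, $\bar g$ and $W=n\hat\Sigma$ are independent. Their laws are $N(\delta,I/(n\hat\pi_0\hat\pi_1))$, $N(0,I/n)$ and $W_p(n-2,I)$.

Partition $W$ in an orthonormal basis whose first vector is parallel to $\hat\delta$. Then

$$\hat\theta:=\hat\Sigma^{-1}\hat\delta=(n/\chi_1)(\hat\delta+\|\hat\delta\|b).$$

Here $\chi_1=W_{11\cdot2}$ is $\chi^2_{n-p-1}$, and $b=-W_{22}^{-1}W_{21}$ lies in $\hat\delta^\perp$. For a unit vector $u$ in that space, $1/(u^\top W_{22}^{-1}u)$ is $\chi^2_{n-p}$. Comparing one-dimensional projections shows that $b$ has the law of $g/\sqrt{\chi_2}$, where $g$ is standard normal in $\hat\delta^\perp$ and $\chi_2$ is an independent $\chi^2_{n-p}$.

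Since $(\hat\mu_1+\hat\mu_0)/2=\bar X-(\hat\pi_1-\frac12)\hat\delta$, we have

$$\hat D^2=\frac n{\chi_1}\|\hat\delta\|^2,\qquad V=\frac{n^2}{\chi_1^2}\|\hat\delta\|^2(1+\|b\|^2),$$

$$M_k=(k-\hat\pi_1)\hat\theta^\top\delta+(\hat\pi_1-\tfrac12)\hat D^2-\hat\theta^\top\bar g.$$

Normal and chi-square tail bounds give

$$\frac{\chi_1}n\to1-\kappa,\quad\|b\|^2\to\frac\kappa{1-\kappa},\quad\|\hat\delta-\delta\|^2\to q,\quad\frac{\delta^\top(\hat\delta-\delta)}\Delta,\ \frac{b^\top\delta}\Delta,\ \frac{\hat\theta^\top\bar g}{\|\hat\theta\|}\to0.$$

Each fixed deviation has probability at most $e^{-cn}$ for large $n$. Since $d=o(n)$, the allowed deviations can tend to zero slowly enough for the exceptional event to be negligible. Substitution proves the lemma. ∎

### A.2. Technical lemmas

Fix a typical sequence. The four link counts $B_j$ are independent binomials, and $N=\sum_j\ell_{jn}B_j+\text{const}$ with $\ell_{jn}\to\ell_j$. The binomial moment generating function gives

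$$d^{-1}\log E_0e^{\tau N}\to-H(\tau),\qquad \tau\in\mathbb R. \tag{8}$$

Also $E_1e^{-\tau N}=E_0e^{(1-\tau)N}$. By convexity, the minimizer $t_n$ of $E_0e^{\tau N}$ tends to $t$.

Let $Q$ be the law of the new links with density proportional to $e^{t_nN}$ with respect to $P_0$. Under $Q$, the $B_j$ are independent binomials with variances $w_j\asymp d$. Moreover, $N$ has mean zero and variance $\sigma_n^2=\sum_jw_j\ell_{jn}^2\asymp d$. Put

$$L=N+\log\frac{\pi_1}{\pi_0},\qquad\nu_n=\sqrt{2\pi}\,\sigma_n\,Q(L\in\cdot),\qquad r_n=\frac{\pi_0^{1-t_n}\pi_1^{t_n}E_0e^{t_nN}}{\sqrt{2\pi}\,\sigma_n}.$$

Then $r_n\ge e^{-Cd}$, and

$$\pi_0P_0(L\in dy)=r_ne^{-t_ny}\nu_n(dy),\qquad\pi_1P_1(L\in dy)=r_ne^{(1-t_n)y}\nu_n(dy). \tag{9}$$

Write $\mathcal Fg(s)=\int g(y)e^{-isy}dy$. Let $\Gamma=(2\pi/h)\mathbb Z\setminus\{0\}$, with $\Gamma$ empty if $h=0$.

**Lemma 2.** (a) *For large $n$, $\sup_y\nu_n([y,y+1])\le C$ and $\nu_n([-C,C])\ge c$.*

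(b) *If $d\to\infty$ and $g$ is continuous with $|g(y)|\le Ce^{-c|y|}$, then*

$$\limsup_n\Big|\int g\,d\nu_n-\mathcal Fg(0)\Big|\le\sum_{s\in\Gamma}|\mathcal Fg(s)|.$$

**Proof.** For bounded $d$, part (a) follows from Chebyshev's inequality. Passing to subsequences, we may assume that $d\to\infty$.

*Step 1.* The characteristic function $\varphi_n$ of $L$ under $Q$ satisfies

$$|\varphi_n(s)|\le\exp\Big\{-\sum_jw_j(1-\cos s\ell_{jn})\Big\}.$$

First let $g$ be continuous and integrable, with $\mathcal Fg$ compactly supported. Then

$$\int g\,d\nu_n=\frac{\sigma_n}{\sqrt{2\pi}}\int\mathcal Fg(s)\varphi_n(s)\,ds.$$

The points $s_0$ with $s_0\ell_j\in2\pi\mathbb Z$ for all $j$ are exactly those of $\Gamma\cup\{0\}$. Fix a small $a>0$. On a compact set, outside the $a$-neighbourhoods of these points, $|\varphi_n|\le e^{-cd}$. This region contributes $o(1)$.

In the neighbourhood of $s_0$, the numbers $x_j=s\ell_{jn}-s_0\ell_j$ are $O(a)$. The sum $\sum_jw_jx_j^2$ is a nonnegative quadratic in $s$ with leading coefficient $\sigma_n^2$. If $s_n$ is its minimizer, then

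$$|\varphi_n(s)|\le\exp\{-(1-Ca^2)\sigma_n^2(s-s_n)^2/2\}.$$

The neighbourhood therefore contributes, in modulus, at most $1+O(a^2)$ times the supremum of $|\mathcal Fg|$ on it. For $s_0=0$ we have $s_n=0$. In that case the central limit theorem and dominated convergence show that the contribution tends to $\mathcal Fg(0)$. Letting $a\to0$ proves the inequality in (b) for such $g$.

*Step 2.* Let $K_T$ be the Fejér kernel, with $\mathcal FK_T(s)=(1-|s|/T)_+$. Step 1 shows that $\sigma_n\int_{-T}^T|\varphi_n|$ is bounded. Hence $\int K_1(x-y)\nu_n(dx)\le C$ uniformly in $y$, which gives the first bound in (a).

Choose $T$ so small that $[-T,T]$ misses $\Gamma$. Then $\int K_T\,d\nu_n\to1$. Since $K_T(y)\le C/(1+y^2)$, the second bound in (a) follows from the first.

For $g$ as in (b), $g*K_T\to g$ as $T\to\infty$ in the norm $\sum_{r\in\mathbb Z}\sup_{[r,r+1]}|\cdot|$, because the translates of $g$ are bounded and continuous in this norm. By (a), the approximation of the integrals is uniform in $n$. Finally, $|\mathcal F(g*K_T)|\le|\mathcal Fg|$, and the two transforms agree at zero. This proves (b). ∎

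We will repeatedly use two consequences of part (a). If $g_n\to g$ locally uniformly under a common bound $Ce^{-c|y|}$, then $\int(g_n-g)\,d\nu_n\to0$. If $g$ is also continuous and positive, then $\int g\,d\nu_n$ is bounded away from zero and infinity.

For fixed numbers $m_0$, $m_1$ and $v>0$, let $S^*$ be $N(m_k,v)$ given $Y=k$, independently of everything else. Let $R^*[T]$ be the error rate of $I\{L+T\ge0\}$. Define

$$\Psi(y)=e^{-ty}P_0(S^*\ge-y)+e^{(1-t)y}P_1(S^*<-y),\qquad\Psi_0(y)=\min\{e^{-ty},e^{(1-t)y}\}.$$

**Lemma 3.** *We have $R[0]\sim R^*[0]\sim r_n\int\Psi_0\,d\nu_n$.*

*Further, let the scores $S_n$ and the events $G_n$ be determined by the training labels, the training predictors and $X$. Suppose that under each $P_k$, the complement of $G_n$ is negligible, $E_k(e^{2|S_n|};G_n)$ is bounded, and $S_n$ converges in law to $N(m_k,v)$. Then*

$$R[S_n]\sim R^*[S^*]\sim r_n\int\Psi\,d\nu_n.$$

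**Proof.** *Step 1.* Let $e_n=\max_{k,l}|\hat\omega_{kl}/\omega_{kl}-1|$. Each estimate is based on a binomial count with mean of order $nd$. Hence $P(e_n>x)\le8e^{-cndx^2}$ for $0\le x\le1/2$.

The events $\{e_n>1/2\}$ and $\{\sum_jB_j>(n/d)^{1/4}d\}$ are negligible. Outside them, $|\hat N-N|\le Ce_n(\sum_jB_j+d)$, and so

$$\Big|\log\frac{\hat\pi_1}{\hat\pi_0}+\hat N-L\Big|\le\xi_n:=\Big|\log\frac{\hat\pi_1\pi_0}{\hat\pi_0\pi_1}\Big|+C(n/d)^{1/4}d\,\min(e_n,\tfrac12). \tag{10}$$

The variable $\xi_n$ depends only on the training labels and links. Its second term is sub-Gaussian with scale $O((d/n)^{1/4})$. Thus $Ee^{K\xi_n}\to1$ for every $K$.

*Step 2.* The rule $I\{L\ge0\}$ is the Bayes rule given all links. Where (10) holds, PNLDA differs from it only if $|L|\le\xi_n$. There the posterior probability of error is at most $e^{\xi_n}$ times the minimal one. By independence,

$$R^*[0]\le R[0]\le Ee^{\xi_n}\cdot R^*[0]+o(r_n).$$

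Together with (9) and Lemma 2(a), this proves the first assertion.

*Step 3.* By (9) and (10), up to $o(r_n)$, the rate $R[S_n]$ lies between $r_n\int\Psi_n^-d\nu_n$ and $r_n\int\Psi_n^+d\nu_n$, where

$$\Psi_n^\pm(y)=e^{-t_ny}P_0(S_n\pm\xi_n\ge-y;\,G_n)+e^{(1-t_n)y}P_1(S_n\mp\xi_n<-y;\,G_n).$$

Markov's inequality gives $\Psi_n^\pm(y)\le Ce^{-c|y|}$. The limit laws are continuous, so $\Psi_n^\pm\to\Psi$ locally uniformly. Lemma 2(a) gives the result for $R[S_n]$. The same argument without $\xi_n$ applies to $R^*[S^*]$. ∎

### A.3. Proof of Theorem 1

By Lemma 1, Lemma 3 applies to $S$ with the parameters (3). Fubini's theorem gives

$$\mathcal F\Psi(s)=\frac{E_0e^{(t+is)S^*}}{t+is}+\frac{E_1e^{-(1-t-is)S^*}}{1-t-is},\qquad\mathcal F\Psi_0(s)=\frac1{(t+is)(1-t-is)}. \tag{11}$$

At zero these equal $\Lambda/\{t(1-t)\}$ and $1/\{t(1-t)\}$. For $s\ne0$,

$$|\mathcal F\Psi(s)|\le(A_0+A_1)\frac{e^{-vs^2/2}}{|s|},\qquad|\mathcal F\Psi_0(s)|\le\frac1{s^2}.$$

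The sums of these bounds over $\Gamma$ are $(A_0+A_1)\varepsilon$ and $h^2/12$. Since $t(1-t)(A_0+A_1)\le\Lambda$ and $t(1-t)\le1/4$, Lemma 2(b) proves (a).

The same estimates give the more precise bound

$$\liminf\frac{R[S]}{R[0]}\ge\frac{(1-t)(1-t\varepsilon)A_0+t\{1-(1-t)\varepsilon\}A_1}{1+t(1-t)h^2/12}.$$

For $\kappa\ge1-1/\sqrt2$ we have

$$v\ge\frac q{(1-\kappa)^3}\ge\frac{4\kappa}{(1-\kappa)^3}\ge8(\sqrt2-1).$$

With $h\le4$, this yields $\varepsilon<0.022$. Apply Jensen's inequality with weights $1-t$ and $t$, and use $\log(1-x\varepsilon)\ge x\log(1-\varepsilon)$ for $0\le x\le1$. The logarithm of the lower bound is then at least

$$t(1-t)\Big\{\frac v2-(m_1-m_0)+2\log(1-\varepsilon)-\frac{h^2}{12}\Big\}.$$

By (3),

$$\frac v2-(m_1-m_0)=\frac{\{1-2(1-\kappa)^2\}\Delta^2+q}{2(1-\kappa)^3}.$$

Part (b) follows because $4(\sqrt2-1)+2\log0.978-4/3>1/4$. ∎

### A.4. Proof of Theorem 2

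Lemmas 2 and 3 give $R[0]\asymp r_n$, and (8) gives $-d^{-1}\log r_n\to H(t)$. We treat errors in class 0, since class 1 is symmetric with $1-t$ in place of $t$. We also condition on training predictors outside the exceptional event of Lemma 1.

*Step 1.* Suppose that $\Delta\to\infty$ and $\Delta^2=o(d)$. By (9) and Lemma 2(a),

$$P_0(L+S+\xi_n\ge0)\le Cr_nE_0e^{t_nS}.$$

For a lower bound, restrict to the independent event $\{\xi_n\le1\}$, whose probability tends to one. Let $\tau_n$ minimize $E_0e^{\tau(L+S)}$. Since $M_0$ and $V$ are $o(d)$, we have $\tau_n\to t$.

Under the law tilted by $e^{\tau_n(L+S)}$, the variable $L+S$ has mean zero and variance of order $d$. It is the sum of a normal variable and independent bounded terms, whose third absolute central moments sum to $O(d)$. By the Berry–Esseen inequality, it falls in $[1,C]$ with probability at least $c/\sqrt d$, provided that $C$ is large. Undoing the tilt and using the minimality of $t_n$,

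$$P_0(L+S\ge1)\ge\frac c{\sqrt d}\,E_0e^{\tau_nN}\,E_0e^{\tau_nS}\ge cr_nE_0e^{\tau_nS}.$$

By Lemma 1, both $\log E_0e^{t_nS}$ and $\log E_0e^{\tau_nS}$ equal

$$\Delta^2\left\{\frac{t(t/\alpha-1)}{2(1-\kappa)}+o(1)\right\}.$$

In view of (10), adding the two classes proves (a).

*Step 2.* Suppose that $\Delta^2/d\to\beta>0$. Let $F_k(\tau)$ be the expression in braces in (b). By (8) and Lemma 1,

$$d^{-1}\log E_0e^{\tau(L+S)}\to-F_0(\tau),\qquad\tau\in\mathbb R.$$

The limit is finite, differentiable and strongly convex. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $(L+S)/d$ satisfies a large deviation principle at speed $d$. The rate function is the Legendre transform of $-F_0$. It is continuous, vanishes at $-F_0'(0)<0$, and equals $\max F_0$ at zero. The event $\{\xi_n>ad\}$ is negligible for every $a>0$. Letting $a\to0$ in (10) shows that the class 0 exponent is $\max F_0$. This proves (b).

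*Step 3.* Put $t_0=t$, $t_1=1-t$ and $J_k(\beta)=\max F_k$. Each $J_k$ is convex on $[0,\infty)$, starts at $H(t)$, and tends to infinity.

If $t_k<\alpha$, then $F_k(t_k)>H(t)$. If $t_k=\alpha$, then $F_k(t_k)=H(t)$ and $F_k'(t_k)\ne0$. In both cases $J_k(\beta)>H(t)$ for $\beta>0$.

If $t_k>\alpha$, then $J_k(\beta)\ge F_k(\alpha)=H_k(\alpha)$. Equality holds at $\beta=2(1-\kappa)H_k'(\alpha)>0$, where $F_k'(\alpha)=0$. Since $H_k(\alpha)<H(t)$, convexity shows that $\{\beta:J_k(\beta)<H(t)\}$ is a bounded open interval with left endpoint zero. Taking the minimum over $k$ proves (c). ∎

### A.5. Proof of Theorem 3

Here $t=1/2$, $m_1=-m_0=m$ and $\Lambda=e^{v/8-m/2}$. Always $v\ge2m$, and (6) says that $v\le4m$. By Lemma 3, it suffices for (a) to compare $R^*[S^*]$ with $R^*[0]$. In this proof we average these rates over the training labels.

Consider the label of one training node together with its two links to the new node. Let $f_k$ be the law of this triple given $Y=k$. Flipping the label and exchanging the two links interchanges $f_0$ and $f_1$. Hence the image $\vartheta$ of the measure $\sqrt{f_0f_1}$ under $\log(f_1/f_0)$ is symmetric, and its Fourier transform is real. The triples are independent given $Y$, so

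$$R^*[S^*]=\tfrac12\int\Psi\,d\vartheta^{*n},\qquad R^*[0]=\tfrac12\int\Psi_0\,d\vartheta^{*n}.$$

Put $u=v/2-m$, so that $0\le u\le v/4$. By (11),

$$\mathcal F\Psi(s)=\Lambda\,\frac{e^{-vs^2/2}(\cos su+2s\sin su)}{1/4+s^2}\le\frac{\Lambda}{1/4+s^2}=\Lambda\,\mathcal F\Psi_0(s),$$

because $\cos su+2s\sin su\le1+2us^2\le e^{vs^2/2}$. For even $n$, the Fourier transform of $\vartheta^{*n}$ is nonnegative. Fourier inversion then gives $R^*[S^*]\le\Lambda R^*[0]$.

For odd $n$, remove one factor of $\vartheta$. The functions $\log\Psi$ and $\log\Psi_0$ are Lipschitz, and $\int e^{\pm C|y|}\vartheta(dy)\to1$ because $d/n\to0$. The removal therefore changes each integral by a factor $1+o(1)$. This proves (a).

If (6) fails, then $\Lambda>1$. In the setting of (b), $h=|\log(c_{11}/c_{10})|$, and the lower bound of Theorem 1(a) exceeds one for small $h$. This settles the case $d\to\infty$. If the assertion failed for arbitrarily large constants $d$, a diagonal sequence with $d\to\infty$ and $d/n\to0$ would contradict the same bound. ∎

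### A.6. Proof of Theorem 4

We verify the conditions of Lemma 3. Let $n_k=n\hat\pi_k$. Take the Cholesky factor of $n_k\hat\Sigma_k$ in a basis whose last vector is parallel to $X-\hat\mu_k$. This gives

$$T_k=-\tfrac12\|X-\hat\mu_k\|^2-\tfrac12U_k-\tfrac12b_k\|X-\hat\mu_k\|^2,\qquad U_k=\sum_{j=1}^p\log\frac{\chi_{kj}}{n_k},\quad b_k=\frac{n_k}{\chi_{kp}}-1.$$

The $\chi_{kj}$ are independent $\chi^2_{n_k-j}$ variables, independent of $(X,\hat\mu_0,\hat\mu_1)$.

*Step 1.* The variable $U_k$ has mean $-\zeta/(2\pi_k)+o(1)$ and variance $O(p/n)$. Also $pb_k$ converges in law to $N(\zeta/\pi_k,2\zeta/\pi_k)$, and $\|X-\hat\mu_k\|^2/p\to1$ in probability. Since $\|\hat\mu_k-\mu_k\|\to0$, the difference

$$S_0=\tfrac12\|X-\hat\mu_0\|^2-\tfrac12\|X-\hat\mu_1\|^2$$

converges in law to $N((k-\frac12)\Delta^2,\Delta^2)$ under $P_k$. The remaining terms of $S_Q$ contribute an independent normal limit. Its mean is $\frac\zeta4(\pi_0^{-1}-\pi_1^{-1})=(\pi_1-\frac12)q$, and its variance is $\frac\zeta2(\pi_0^{-1}+\pi_1^{-1})=q$. Thus $S_Q$ converges in law to $N(m_k,v)$.

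*Step 2.* Let $G_n$ be the event that $|b_k|\le1/40$ and $\|\hat\mu_k-\mu_k\|\le1$ for both $k$. Its complement has probability at most $e^{-cn}$. The score $S_Q$ is a signed sum of five terms: $S_0$, the two $U_k/2$, and the two $b_k\|X-\hat\mu_k\|^2/2$. By Hölder's inequality, it suffices to bound $E(e^{10|T|};G_n)$ for each such term $T$.

On $G_n$, the term $S_0$ is conditionally normal with bounded parameters. For fixed real $r$, the chi-square moment formula gives $E(\chi_{kj}/n_k)^r=1+O(p/n)$ uniformly in $j$. Hence $Ee^{rU_k}=e^{O(p^2/n)}$ is bounded. For the last two terms, integrating over $X$ on $G_n$ gives at most $e^{Cp|b_k|}$. This has bounded expectation on $G_n$, because $|b_k|I(G_n)$ is sub-Gaussian with scale $O(n^{-1/2})$ and $p=O(\sqrt n)$.

Lemma 3 now applies. Part (a) follows from the first paragraph of Appendix A.3 and from (5). Under the conditions of (b) we have $2m\le v\le4m$ with $m=\Delta^2/2$, so the argument of Appendix A.5 applies. ∎

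### A.7. Proof of Theorem 5

*Step 1.* Let $\Delta$ be fixed. By Lemma 1, outside a negligible event, the multiplier in (7) tends to $(1-\kappa)^2\Delta^2/(\Delta^2+q)$. Hence Lemma 3 applies to $\tilde S$, with limit $N((k-\frac12)\Delta_*^2,\Delta_*^2)$. The two limiting densities satisfy $\phi_1(x)/\phi_0(x)=e^x$. Therefore

$$\Psi(y)=\int\min\{e^{-ty}\phi_0(x),\,e^{(1-t)y}\phi_1(x)\}\,dx<\Psi_0(y)\qquad\text{for all }y. \tag{12}$$

Lemma 2(a), applied to $\Psi_0-\Psi$ and to $\Psi_0$, gives $\limsup R[\tilde S]/R[0]<1$. For these parameters $A_0=A_1=e^{-t(1-t)\Delta_*^2/2}$, so the argument of Appendix A.3 gives the limit in (a).

If $\Delta^2/d\to\beta$, the conditional mean and variance of $\tilde S$, divided by $d$, tend to $(k-\frac12)(1-\kappa)\beta$ and $(1-\kappa)\beta$. Step 2 of Appendix A.4 then proves (c).

*Step 2.* Consider an affine invariant rule, with $\Delta$ fixed. Average it over rotations of the $(n-2)$-dimensional space of within-class residuals. This preserves its error rate and its invariance. The resulting randomized rule uses the predictors only through $(\hat\delta,\bar X,W,X)$. By invariance, it then uses them only through the Gram matrix of $\hat\delta$ and $\eta=X-\bar X$ in the inner product given by $W^{-1}$.

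Under $P_k$, the vector $\eta$ is $N((k-\hat\pi_1)\delta,(1+1/n)I)$, independently of $(\hat\delta,W)$. Put $e=\hat\delta/\|\hat\delta\|$ and write $\eta=\eta_1e+\eta_\perp$. Choose an orthonormal basis starting with $e$ and $\eta_\perp/\|\eta_\perp\|$. The leading $2\times2$ block of $W^{-1}$ is the inverse of a $W_2(n-p,I)$ matrix. Its quadratic form is therefore

$$(x_1,x_2)\mapsto\frac{(x_1+x_2G/\sqrt{\chi_2})^2}{\chi_1}+\frac{x_2^2}{\chi_2}.$$

Here $\chi_1$, $\chi_2$ and $G$ have laws $\chi^2_{n-p-1}$, $\chi^2_{n-p}$ and $N(0,1)$. They are independent of each other and of $(\hat\delta,\eta)$. Thus the Gram matrix is a function of

$$O=(\hat\delta,\chi_1,\chi_2,\|\eta_\perp\|)\qquad\text{and}\qquad U=\eta_1+\|\eta_\perp\|G/\sqrt{\chi_2}.$$

*Step 3.* The law of $O$ depends on $k$ only through the noncentrality of a chi-square variable with $p-1$ degrees of freedom. This noncentrality is at most $\Delta^2$. Since $p\to\infty$, replacing it by zero changes the law by $o(1)$ in total variation.

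Given $O$, the variable $U$ is normal with mean $(k-\hat\pi_1)\delta^\top e$ and variance $1+1/n+\|\eta_\perp\|^2/\chi_2$. These converge in probability to $(k-\pi_1)\Delta^2/\sqrt{\Delta^2+q}$ and $1/(1-\kappa)$. Up to $o(1)$ in total variation, the law $P_k^{O,U}$ is therefore the product of a law free of $k$ and a normal law. The two normal laws are at Mahalanobis distance $\Delta_*$.

Given the training labels, the training links are independent of $Y$ and of the other data. By (9), the smallest error rate of any rule based on $(O,U)$ and all links is

$$r_n\int\left[\int\min\{e^{-t_ny}dP_0^{O,U},\ e^{(1-t_n)y}dP_1^{O,U}\}\right]\nu_n(dy).$$

The bracket is at most $e^{-c|y|}$ and converges locally uniformly to the function $\Psi$ in (12). By Lemmas 2(a) and 3, this smallest rate is $\{1+o(1)\}R[\tilde S]$. This proves (b). ∎
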